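\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\hat{\mathcal{X}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lmax}{\ell_{\max}}

\title{Lookahead Parsing Removes the Covering Penalty in Universal Variable-to-Fixed Length Lossy Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider variable-to-fixed length lossy codes that must serve every individual source sequence. The standard covering bound exceeds the volume bound by a factor proportional to the codeword length. We show that an encoder does not pay this factor if it may look ahead to place its cuts and may average the distortion over several phrases. For difference distortion measures on a finite abelian group, and smooth ones on the circle, the optimal worst-case rate with $M$ codewords is $R(D)\big(1+(\frac12+o(1))\frac{\log\log M}{\log M}\big)$. On the circle, the coefficient becomes exactly $\frac32$ if either freedom is withdrawn. For a nondegenerate distortion measure on finite alphabets with $J$ reproduction letters, we design one dictionary that attains the empirical rate-distortion function with coefficient $\frac{J+1}{2}$. It does so for all sequences and distortion levels whose optimal output distribution and slope stay away from the boundary. We prove a matching converse under a rank condition that holds for Hamming distortion.
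\end{abstract}

\section{Introduction}
A variable-to-fixed (VF) length lossy code cuts a source stream into phrases and replaces each phrase by the index of a codeword of the same length, taken from a dictionary of size $M$. The dictionary size governs both storage and search. We ask how closely a dictionary of size $M$ can approach the rate-distortion function when it has to work for every individual sequence.

Lossless VF coding goes back to Tunstall \cite{tunstall}. Ziv \cite{ziv} and Merhav and Neuhoff \cite{merhavNeuhoff} found senses in which it outperforms coding of fixed blocks, and Savari \cite{savari} studied dictionaries that admit several parses of one input. For lossy VF codes, Truong and Tan \cite{truongTan} determined the first-order rate under an excess-distortion constraint. Iri \cite{iri}, whose work is our starting point, proposed a universal dictionary made of coverings of the type classes whose empirical lossy rate is about to cross a threshold. The stated bound on its $\epsilon$-coding rate has third-order term
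\[
\big(\Upsilon+|\X|-1+C_H(1+|\X|)\big)\,R(P,D)\,\frac{\log\log M}{\log M},
\]
where $C_H$ bounds a Hessian and $\Upsilon$ is the polynomial exponent in the type covering lemma \cite{berger}. No converse is given there.

The constant $\Upsilon$ contains two different costs. The first is a volume term $\frac12\log n$ for a block of length $n$. It is present even when performance is averaged over a source, as shown by Zhang, Yang and Wei \cite{zyw}. Tan \cite{tan} recently proved that it is the exact third-order term at a fixed excess-distortion probability, and Fan \cite{fan} determined the corresponding terms for variable-length codes. The second cost appears when \emph{every} sequence must be covered at a fixed rate. Random and greedy coverings \cite{rogers,lovasz} then use about $n$ times as many codewords, which adds $\log n$. We call this the \emph{covering penalty}. Coxeter, Few and Rogers \cite{cfr} showed that a factor of order $n$ is unavoidable for Euclidean balls. For Hamming balls of radius proportional to $n$, we know of no construction that avoids it; see \cite{cohen}.

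We show that a VF code can avoid the covering penalty. An adversary can choose a block that lies far from all codewords. It cannot do so for most shifts of the block at once, because the shifts face nearly independent tests while sharing only $\cO(n)$ letters. An encoder that looks ahead therefore finds a good place for its cuts. The decoder remains a single look-up table.

For difference distortion measures, at a distortion level with $0<D$ and $R(D)>0$, we prove that the optimal worst-case rate is
\[
R(D)+C_{\mathtt{Third}}\,R(D)\frac{\log\log M}{\log M}+\cO\left(\frac{\log\log\log M}{\log M}\right),
\]
with the following coefficients.
\begin{center}
\begin{tabular}{lll}
Encoder & Alphabet & $C_{\mathtt{Third}}$\\ \hline
lookahead, distortion averaged over phrases & finite abelian group, or circle & $1/2$\\
lookahead, every phrase within $D$ & circle & $3/2$\\
no lookahead, distortion averaged over phrases & circle & $3/2$
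\end{tabular}
\end{center}
On the circle the distortion measure is assumed smooth. Block codes belong to both of the last two classes. So on the circle the optimal VF code has one third of the redundancy of every block code of the same size, to leading order. We do not prove the lower bound $3/2$ for finite alphabets.

For nondegenerate distortion measures on finite alphabets, the method gives one dictionary for a whole class of sequences and distortion levels. The class is defined by keeping the optimal output distribution and the slope away from the boundary. The coefficient is $(|\Y|+1)/2$, and it is optimal under a rank condition. Codes that are universal in both the source and the distortion were studied in the fixed-to-variable setting by Mahmood and Wagner \cite{mahmood} and Merhav \cite{merhav}. Our criterion differs from that of \cite{iri}: we measure the rate of the whole stream, rather than a quantile of the first phrase, and we allow distortion to be averaged over phrases.

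Several ideas are borrowed. The threshold on an empirical rate comes from \cite{merhavNeuhoff,iri}. The reduction of a random code to polynomially many trials is Ahlswede's \cite{ahlswede}; here the trials are shifts of the input, so that no extra codebooks are stored. The converse for $1/2$ is a fractional moment argument of the kind used for directed polymers \cite{comets}, and the universal converse adds a counting step in the manner of Rissanen \cite{rissanen}. The converse for $3/2$ uses \v{S}id\'ak's inequality \cite{sidak} to find a point in many slabs, as Gluskin \cite{gluskin} did.

Sec.~\ref{sec:notation} states the problem, and Sec.~\ref{sec:code} describes the code. The main results are in Sec.~\ref{sec:main}. Sec.~\ref{sec:prelim} proves the covering lemma on which the code rests, and Sec.~\ref{sec:proofs} proves the theorems. Sec.~\ref{sec:conclusion} concludes.

\section{Notations and Problem Statement}\label{sec:notation}
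Logarithms are natural. We write $Q_w$ for the type of a string $w$ and $\KL$ for relative entropy. Functions of letters are extended to strings by summation. In particular $d(x^n,y^n)=\sum_t d(x_t,y_t)$ is not normalized. We treat two kinds of alphabets.
\begin{itemize}
\item[(F)] $\X$ and $\Y$ are finite, and $J=|\Y|$. The distortion measure is \emph{nondegenerate}: no row $d(x,\cdot)$ is constant, and no two rows differ by a constant.
\item[(C)] $\X=\Y=\mathbb{R}/\mathbb{Z}$ and $d(x,y)=\rho(x-y)$, where $\rho$ is $C^3$, $\rho(0)=0$, and $\rho>0$ elsewhere. An example is the squared error between complex numbers of modulus one.
\end{itemize}
A \emph{difference measure} is either (C), or $d(x,y)=\rho(x-y)$ on a nontrivial finite abelian group with $\rho(0)=0$ and $\rho>0$ elsewhere. The latter is a case of (F) and includes Hamming distortion. For a difference measure, $R(D)$ is the rate-distortion function of the uniform source and $\bar\rho$ is the mean of $\rho$. We write $|x-x'|\le1$ for the discrete metric in (F) and for arc length in (C). Let $\kappa$ be a Lipschitz constant of $d$ in its first argument.

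For a distribution $Q$ on $\Y$ and $\lambda>0$, define
\[
V_x(dy)=\frac{e^{-\lambda d(x,y)}Q(dy)}{\int e^{-\lambda d(x,y')}Q(dy')},\qquad
\delta(x)=\int d(x,y)V_x(dy),\qquad \iota(x)=\KL(V_x\|Q),
\]
\begin{equation}\label{eq:i}
i(x,y)=\log\frac{dV_x}{dQ}(y)=\iota(x)-\lambda\big(d(x,y)-\delta(x)\big).
\end{equation}
We use the following standard optimality condition \cite[Theorem 9.4.1]{gallager}, \cite{berger}. If $Q$ has full support and
\begin{equation}\label{eq:kkt}
\int V_x\,P(dx)=Q,\qquad \int\delta\,dP=D,
\end{equation}
then $V$ is an optimal test channel and $R(P,D)=\int\iota\,dP$. For a difference measure and $0<D<\bar\rho$, \eqref{eq:kkt} holds with $P$ and $Q$ uniform and a unique $\lambda$. In that case $\delta\equiv D$ and $\iota\equiv R(D)$.

In case (F), for $0<a<1$, let $\mathcal{P}_a$ be the set of pairs $(P,D)$ for which \eqref{eq:kkt} holds with $\min_yQ(y)\ge a$ and $a\le\lambda\le1/a$. Under Hamming distortion, every pair with $0<D<(J-1)\min_xP(x)$ belongs to $\mathcal{P}_a$ for small enough $a$.

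A dictionary $\D$ is a set of at most $M$ nonempty words over $\Y$. A \emph{parse} of $x^\infty$ is a sequence of codewords whose concatenation $\hat x^\infty$ serves as the reproduction. If the $k$-th codeword ends at position $t_k$, the rate and the distortion of the parse are
\[
\limsup_{k\to\infty}\frac{k\log M}{t_k}\qquad\text{and}\qquad\limsup_{k\to\infty}\frac{d(x^{t_k},\hat x^{t_k})}{t_k}.
\]
For a finite string, we use the same two ratios at its end. An encoder is a deterministic rule that assigns a parse to each input. It is \emph{semifaithful} if every phrase of length $\ell$ has distortion at most $\ell D$. It is \emph{causal} if the decision to end a phrase at time $t$, and the codeword chosen for it, depend only on $x^t$.

Let $R_M(D)$ be the infimum, over dictionaries and over encoders with distortion at most $D$ on every input, of the supremum of the rate over all inputs. Define $R^{\rm sf}_M(D)$ and $R^{\rm ca}_M(D)$ by restricting to semifaithful and to causal encoders.

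\textbf{Problem Statement:} We seek the coefficient of $\log\log M/\log M$ in these three rates, and the corresponding coefficient when one dictionary must approach $R(P,D)$ throughout $\mathcal{P}_a$.

\section{Code Construction}\label{sec:code}
Fix $a$. Call $(Q,\lambda)$ \emph{admissible} if $a/2\le\lambda\le2/a$ and, in addition, $\min_yQ(y)\ge a/2$ in case (F) or $Q$ is uniform in case (C). By compactness, the following hold uniformly over admissible pairs and letters $x$:
\begin{itemize}
\item $|i|\le C$, $\ \operatorname{Var}_{V_x}i(x,Y)\ge c$, and $0<\iota_0\le\iota(x)\le\iota_1$;
\item $\delta(x)\ge\min_yd(x,y)+c$;
\item for each $\beta>0$ there is $c_\beta>0$ with $\int\sqrt{dV_x\,dV_{x'}}\le e^{-c_\beta}$ whenever $|x-x'|\ge\beta$.
\end{itemize}
Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $M$, on the dictionary or on the input.

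Let $\gamma$ be a large threshold, which is chosen in Sec.~\ref{sec:threshold}. Let $\varepsilon\le\min(1,1/\iota_1)$ be a small constant, which is fixed by Lemma~\ref{lem:rep}. Put
\[
b=\lfloor\sqrt\gamma\rfloor,\qquad \lmax=\lceil3\gamma/\iota_0\rceil,\qquad U=\Big\lfloor\frac{\varepsilon\iota_0\sqrt\gamma}{2\iota_1}\Big\rfloor,\qquad S=Ub.
\]
Thus $c\gamma\le S\le\varepsilon\gamma/2$. A source word $w$ is \emph{transitional} for $(Q,\lambda)$ if $|\iota(w)-\gamma|\le2\iota_1b$. Its length then lies between $c\gamma$ and $\lmax$.

The \emph{excess} $e(w)$ of $w$ with respect to a set of codewords is the least integer $k\ge0$ such that some codeword $y$ of the same length has $i(w,y)\ge\gamma-k$. By \eqref{eq:i}, that codeword satisfies
\begin{equation}\label{eq:excess}
d(w,y)\le\delta(w)+\frac{\iota(w)-\gamma+e(w)}{\lambda}.
\end{equation}

Given a set $\mathcal{L}$ of lengths, a \emph{fan} is a family of $S$ transitional subwords of one string, of the form
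\[
x_{s_u+v+1}\cdots x_{s_u+v+\ell_u},\qquad 0\le u<U,\quad 0\le v<b,\quad \ell_u\in\mathcal{L},
\]
whose starting points are distinct and differ by at most $\varepsilon\gamma$.

\emph{Dictionary.} We choose a set $\mathcal{Q}$ of output distributions, a set $\Lambda$ of slopes and a set $\mathcal{L}$ of lengths. The dictionary is the union of the sets $\mathcal{C}(Q)$, $Q\in\mathcal{Q}$, given by Lemma~\ref{lem:cover} below, together with one arbitrary \emph{filler} word of each length up to $\lmax$. There are two designs.
\begin{itemize}
\item \emph{Universal design}, in case (F). The set $\mathcal{Q}$ consists of the types with denominator $b$ and all masses at least $a/2$. Also $\Lambda=[a/2,2/a]\cap\gamma^{-1}\mathbb{Z}$, and $\mathcal{L}$ consists of the positive multiples of $b$ up to $\lmax$.
\item \emph{Single-length design}, for a difference measure. There is one distribution, the uniform one, one slope and one length $n$. Since $\iota$ is constant, we take $\gamma=n\iota$.
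\end{itemize}

\emph{Encoder.} Given a frame $x^N$ with $N\ge\gamma^2$ and a pair $(Q,\lambda)\in\mathcal{Q}\times\Lambda$, put $k^*=\lfloor\iota(x^N)/\gamma\rfloor-1$. For $0\le u<U$ and $0\le k\le k^*$, define $t_{u,k}$ as follows. In the universal design it is the least multiple $t\ge0$ of $b$ with
\begin{equation}\label{eq:cuts}
\iota(x^t)\ge k\gamma+u\iota_1b.
\end{equation}
In the single-length design, $t_{u,k}=kn+ub$.

Each pair $(u,v)$ with $0\le v<b$ gives a candidate parse, with cuts at $t_{u,k}+v$ for $0\le k\le k^*$. The $k^*$ inner phrases are reproduced by their nearest codewords, and the two end pieces by fillers. The encoder uses the candidate with the least distortion. The decoder needs neither $(u,v)$ nor $(Q,\lambda)$.

\section{Main Results}\label{sec:main}
The following lemma takes the place of the type covering lemma. It covers every fan on average, instead of covering every word.

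\begin{Lemma}[Shifted Covering Lemma]\label{lem:cover}
There is a constant $C$ such that the following holds for large $\gamma$. Let $\Lambda$ be a set of at most $\gamma^2$ slopes with $(Q,\lambda)$ admissible for all $\lambda\in\Lambda$. Let $\mathcal{L}\subset\{1,\dots,\lmax\}$ be nonempty. Put $\mu=C$ in case (F) and $\mu=C\log\gamma$ in case (C). Then there is a set of codewords $\mathcal{C}(Q)$ with
\[
|\mathcal{C}(Q)|\le2|\mathcal{L}|\,\mu\sqrt\gamma\,e^\gamma
\]
such that, for every $\lambda\in\Lambda$ and every fan, the average excess of the words in the fan is at most $C$.
\end{Lemma}

Covering every transitional word by the usual argument would take $\mu$ of order at least $\gamma$.

\begin{Theorem}\label{thm:diff}
Let $d$ be a difference measure and let $0<D<\bar\rho$.

(a) On a finite abelian group and on the circle,
\[
R_M(D)=R(D)+\frac12R(D)\frac{\log\log M}{\log M}+\cO\left(\frac{\log\log\log M}{\log M}\right).
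\]
The upper bound is attained by an encoder that parses frames of $\lceil\log^2M\rceil$ letters separately and has distortion at most $D$ on every frame. On a finite group, the remainder in the upper bound is $\cO(1/\log M)$.

(b) On the circle, each of $R^{\rm sf}_M(D)$ and $R^{\rm ca}_M(D)$ equals
\[
R(D)+\frac32R(D)\frac{\log\log M}{\log M}+\cO\left(\frac{\log\log\log M}{\log M}\right).
\]
This rate is attained by block codes.
\end{Theorem}

\begin{Theorem}\label{thm:univ}
Assume (F) and fix $a$.

(a) For large $M$ there is a dictionary of size at most $M$ with the following property. For every $(P,D)\in\mathcal{P}_a$, every string of type $P$ and length at least $\log^2M$ has a parse with distortion at most $D$ and rate at most
\[
R(P,D)+\frac{J+1}{2}R(P,D)\frac{\log\log M}{\log M}+\cO\left(\frac1{\log M}\right).
\]
The same holds for every infinite sequence with limiting letter frequencies $P$. The remainder is uniform over $\mathcal{P}_a$.

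(b) Suppose that $\mathcal{P}_{2a}$ contains a pair whose source has full support and at whose slope $\lambda$ the matrix $(e^{-\lambda d(x,y)})_{x,y}$ has rank $J$. Then for large $M$, and for every dictionary of size at most $M$, there is $(P,D)\in\mathcal{P}_a$ with the following property. For almost every output of the memoryless source $P$, every parse with distortion at most $D$ has rate at least
\[
R(P,D)+\frac{J+1}{2}R(P,D)\frac{\log\log M}{\log M}-\cO\left(\frac{\log\log\log M}{\log M}\right).
\]
\end{Theorem}

\begin{Remark}
Theorem~\ref{thm:diff} implies that, on the circle, a semifaithful or causal code needs $M^{3-o(1)}$ codewords to match the worst-case rate that lookahead parsing attains with $M$.
\end{Remark}

\begin{Remark}
Theorem~\ref{thm:univ}(a) assumes no smoothness of $R(P,D)$ and no typicality of the input. Part (b) applies to Hamming distortion for small $a$. The optimal coefficient is then $(|\X|+1)/2$, both for individual sequences and for memoryless sources.
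\end{Remark}

\section{Preliminary Results}\label{sec:prelim}
For a word $w$ of length $\ell$, let $B_k(w)=\{y\in\Y^\ell:i(w,y)\ge\gamma-k\}$. This is a distortion ball around $w$. The lower bound in the next lemma is the usual ball estimate, as in \cite{zyw}.

\begin{Lemma}\label{lem:ball}
If $w$ is transitional and $|k|\le\sqrt\gamma$, then
\begin{equation}\label{eq:ball}
Q^\ell(B_k(w))\ge c\,e^{k-\gamma}/\sqrt\gamma.
\end{equation}
If $w,w'$ have the same length $\ell\le\lmax$ and $\sum_t|w_t-w'_t|>\varepsilon\gamma$, then
\begin{equation}\label{eq:overlap}
Q^\ell\big(B_k(w)\cap B_{k'}(w')\big)\le e^{(k+k')/2-\gamma-c\gamma}.
\end{equation}
\end{Lemma}
\begin{proof}
Let $V_w=\prod_tV_{w_t}$. For any $H>0$, a change of measure gives
\[
Q^\ell(B_k(w))\ge e^{k-\gamma-H}\,V_w\big(\gamma-k\le i(w,Y)\le\gamma-k+H\big).
\]
Under $V_w$, $i(w,Y)$ is a sum of bounded independent variables. Its mean is within $C\sqrt\gamma$ of $\gamma-k$, and its variance is of order $\gamma$. By the Berry--Esseen theorem, the last probability is at least $(cH-C)/\sqrt\gamma$ for fixed $H$ and large $\gamma$. A large constant $H$ gives \eqref{eq:ball}.

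On the intersection in \eqref{eq:overlap} we have $i(w,y)+i(w',y)\ge2\gamma-k-k'$. By Markov's inequality, its measure is at most
\[
e^{(k+k')/2-\gamma}\prod_t\int\sqrt{dV_{w_t}\,dV_{w'_t}}.
\]
At least $\varepsilon\gamma/2$ indices have $|w_t-w'_t|\ge\varepsilon\gamma/(2\lmax)\ge\varepsilon\iota_0/8$. So the product is at most $e^{-c\gamma}$.
\end{proof}

The bound \eqref{eq:overlap} does not apply to shifts of a nearly periodic word. Call a word $w$ of length $\ell\le\lmax$ \emph{repetitive} if $\sum_{t\le\ell-s}|w_{t+s}-w_t|\le\varepsilon\gamma$ for some $1\le s\le\varepsilon\gamma$. Such words are cheap to cover. The next lemma is proved in Appendix~\ref{app:rep}.

\begin{Lemma}\label{lem:rep}
If $\varepsilon$ is small enough and $\gamma$ is large, there is a set $\mathcal{R}$ of at most $e^\gamma$ codewords such that, for every admissible pair, every repetitive transitional word has excess zero with respect to $\mathcal{R}$.
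\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For each $\ell\in\mathcal{L}$, draw $m=\lfloor\mu\sqrt\gamma e^\gamma\rfloor$ words from $Q^\ell$, all independently. Let $\mathcal{C}(Q)$ consist of these words and $\mathcal{R}$.

In case (C), round all source letters to a grid of $\lceil\gamma\rceil$ equally spaced points. This changes each $i(w,y)$, and hence each excess, by $\cO(1)$. It maps fans to fans, because $\iota$ is constant. So it suffices to treat strings over the grid.

A fan is determined by a string of length $\cO(\gamma)$ and by $2U$ integers of size $\cO(\gamma)$. Hence the number of pairs (slope, fan) is at most $e^{C\gamma}$ in case (F) and $e^{C\gamma\log\gamma}$ in case (C). These constants do not depend on $\mu$. The same bounds hold for the number of pairs (slope, transitional word).

Put $k_0=\lceil2\log\gamma\rceil$. By \eqref{eq:ball}, a given transitional word with length in $\mathcal{L}$ has excess greater than $k_0$ with probability at most $e^{-c\mu\gamma^2}$. So, with probability tending to one, no such word exists for any slope in $\Lambda$.

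Now fix a slope and a fan. Its repetitive members have excess zero, and we discard them. Assign an integer $k_w\in[0,k_0]$ to each remaining member $w$, and put $T=\sum_wk_w$. If $e(w)=k_w$ for all $w$, then no random word lies in any of the balls $B_{k_w-1}(w)$ with $k_w\ge1$.

Consider two remaining members $w,w'$ of the same length, where $w'$ starts $s$ places after $w$. Then $1\le s\le\varepsilon\gamma$ and $w'_t=w_{t+s}$ for $t\le\ell-s$. Since $w$ is not repetitive, \eqref{eq:overlap} applies. Comparing with \eqref{eq:ball}, the overlaps of one ball with all the other balls of its length add up to less than half of its measure. So, at each length, the union of the balls has at least half of the sum of their measures. Words of different lengths are drawn independently. Therefore
\[
\PP\big(e(w)=k_w\text{ for all }w\big)\le\exp\Big(-c\mu\sum_{w:\,k_w\ge1}e^{k_w-1}\Big)\le e^{-c\mu T}.
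\]
For $T\ge S$, there are at most $2^{T+S}\le4^T$ assignments with sum $T$. When $\mu$ is large, the probability that all excesses are at most $k_0$ and their sum is at least $S$ is thus at most
\[
\sum_{T\ge S}4^Te^{-c\mu T}\le e^{-c'\mu\gamma}.
\]
A large enough constant in $\mu$ makes this smaller than the reciprocal of the number of pairs (slope, fan) by an exponential factor. Hence some realization has average excess at most one on every fan, before the rounding is undone.
\end{proof}

\begin{Corollary}[Parsing a frame]\label{cor:frame}
There is a constant $C_1$ such that, in either design and for large $\gamma$, the following holds. For every $(Q,\lambda)\in\mathcal{Q}\times\Lambda$ and every string $x^N$ with $N\ge\gamma^2$, the encoder uses at most $\iota(x^N)/\gamma+1$ codewords, and the total distortion is at most $\delta(x^N)+C_1N/\gamma$.
\end{Corollary}
\begin{proof}
Consider the universal design. The thresholds in \eqref{eq:cuts} are at most $\iota(x^N)-\gamma/2$, so all cuts lie inside the frame. One step of length $b$ increases $\iota$ by at most $\iota_1b$. Hence
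\[
0\le\iota(x^{t_{u,k}})-k\gamma-u\iota_1b<\iota_1b.
\]
It follows that $t_{u+1,k}\ge t_{u,k}+b$ and that $t_{U-1,k}-t_{0,k}\le Ub\iota_1/\iota_0\le\varepsilon\gamma/2$. The additional shift $v$ increases $\iota$ by less than $\iota_1b$. So every inner phrase is transitional, and for each $k$ the $k$-th inner phrases of the $S$ candidates form a fan. Along one candidate, the sum of $\iota(w)-\gamma$ over the inner phrases telescopes and is at most $2\iota_1b$. The end pieces have length at most $\lmax$. In the single-length design, all these statements are immediate.

Each candidate has at most $k^*+2\le\iota(x^N)/\gamma+1$ phrases. By \eqref{eq:excess} and Lemma~\ref{lem:cover}, the average total distortion of the $S$ candidates is at most $\delta(x^N)+Ck^*+C\gamma$. Finally, $k^*\le\iota_1N/\gamma$ and $\gamma\le N/\gamma$.
\end{proof}

\section{Proofs of the Theorems}\label{sec:proofs}
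Throughout this section, $h=\log M$.

\subsection{Threshold Design}\label{sec:threshold}
In the universal design, $|\mathcal{Q}|\le(b+1)^{J-1}$ and $|\mathcal{L}|\le C\sqrt\gamma$. Lemma~\ref{lem:cover} gives $|\D|\le C\gamma^{(J+1)/2}e^\gamma$. So $|\D|\le M$ for
\begin{equation}\label{eq:gammaU}
\gamma=h-\frac{J+1}2\log h-C_\gamma,
\end{equation}
where $C_\gamma$ is a large constant. In the single-length design, we take the largest $n$ with $2\mu\sqrt\gamma e^\gamma+\lmax\le M$. This gives
\begin{equation}\label{eq:gammaS}
\gamma=h-\frac12\log h-\log\mu-\cO(1).
\end{equation}
In both designs $h/2\le\gamma\le h$ for large $M$. So Corollary~\ref{cor:frame} applies to frames of length at least $h^2$.

\subsection{Coding Rate Analysis}
\emph{Upper bound in Theorem~\ref{thm:diff}(a).} Choose $a$ so that the uniform distribution and the slope at $D$ are admissible with room to spare. The constants $\delta$ and $\iota$ are smooth functions of $\lambda$, and $\partial_\lambda\delta<0$. Choose $\lambda$ with $\delta=D-2C_1/h$. Then $\iota=R(D)+\cO(1/h)$.

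By Corollary~\ref{cor:frame}, every frame of length $N=\lceil h^2\rceil$ has distortion at most $D$ and rate at most $h(\iota/\gamma+1/N)$. Substituting \eqref{eq:gammaS} gives the claim, including the remainder $\cO(1/h)$ on a finite group.

\medskip
\emph{Proof of Theorem~\ref{thm:univ}(a).} Let $(P,D)\in\mathcal{P}_a$, and let $(Q,\lambda)$ and $V$ satisfy \eqref{eq:kkt}. Choose $Q'\in\mathcal{Q}$ with $\|Q-Q'\|_\infty\le1/b$, so that $\KL(Q\|Q')\le C/\gamma$. Write $\delta',\iota'$ for the functions attached to $(Q',\lambda')$.

As a function of $\lambda'\in[a/2,2/a]$, the mean $\int\delta'dP$ has derivative in $[-C,-c]$. At $\lambda'=\lambda$ it equals $D+\cO(1/b)$. So some $\lambda'\in\Lambda$ satisfies
\[
D-C/\gamma\le\int\delta'dP\le D-C_1/\gamma.
\]
The Gibbs variational principle gives
\[
\iota'(x)+\lambda'\delta'(x)=-\log\sum_yQ'(y)e^{-\lambda'd(x,y)}\le\KL(V_x\|Q')+\lambda'\delta(x).
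\]
By \eqref{eq:kkt}, the $P$-average of the right side is $R(P,D)+\KL(Q\|Q')+\lambda'D$. Hence $\int\iota'dP\le R(P,D)+C/\gamma$.

Apply Corollary~\ref{cor:frame} with $(Q',\lambda')$ to a string of type $P$ and length $N\ge h^2$. The distortion is at most $D$, and the rate is at most
\[
\frac h\gamma\Big(R(P,D)+\frac C\gamma\Big)+\frac1h.
\]
Now substitute \eqref{eq:gammaU}. For an infinite sequence, use the same pair $(Q',\lambda')$ on consecutive frames of length $\lceil h^2\rceil$ and add the bounds of the corollary. \qed

\medskip
\emph{Upper bound in Theorem~\ref{thm:diff}(b).} Use the slope at $D$, and put $\gamma=nR(D)$. By \eqref{eq:ball}, a uniform word of length $n$ lies within total distortion $nD-\kappa$ of a given source word with probability at least $ce^{-\gamma}/\sqrt n$. By the union bound, some set of $Cn^{3/2}e^\gamma\log n$ words covers all $n^n$ points of the grid of spacing $1/n$ at this radius. It then covers all of $\X^n$ at radius $nD$. Take the largest $n$ for which this size is at most $M$. The resulting block code is semifaithful and causal, and its rate $h/n$ is as claimed.

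\subsection{Converse for Arbitrary Parsing}
We prove the lower bound in Theorem~\ref{thm:diff}(a) and Theorem~\ref{thm:univ}(b) together. Let $X^\infty$ be memoryless with law $P$, let $(Q,\lambda)$ satisfy \eqref{eq:kkt}, and write $R=R(P,D)$. By \eqref{eq:kkt}, the backward channel $W_y(dx)=e^{i(x,y)}P(dx)$ is a probability kernel. For a word $y$, we also write $W_y$ for the product measure.

For Theorem~\ref{thm:diff}, $P$ is uniform. For Theorem~\ref{thm:univ}, $(P,D)$ ranges over the family in the next lemma, which is proved in Appendix~\ref{app:open}.

\begin{Lemma}\label{lem:open}
Under the hypothesis of Theorem~\ref{thm:univ}(b), there is a compact family of pairs in $\mathcal{P}_a$ on which $P$ has full support, the vectors $W_y$, $y\in\Y$, are linearly independent, and the values of $(Q,R)$ fill a ball in the $J$-dimensional space of such pairs.
\end{Lemma}

In both situations $W_y\ne P$ for every letter $y$. So the mean and the variance of $i(X,y)$ under $W_y$ are bounded below by positive constants, uniformly over the family. Put
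\[
\theta=1-\frac1{\log h},\qquad Z_\ell=\max_{y\in\D\cap\Y^\ell}\frac{e^{i(X^\ell,y)}}{M},\qquad A=\sum_\ell\E Z_\ell^\theta,
\]
where an empty maximum is zero. Note that $\E Z_\ell\le1$.

Let $\tau=\log^2h/\sqrt h$. In the situation of Theorem~\ref{thm:univ}, call a codeword $y$ of length $\ell$ \emph{matched} if
\[
\|Q_y-Q\|+|h/\ell-R|\le C_2\tau,
\]
where $C_2$ is a large constant. In the situation of Theorem~\ref{thm:diff}, call every codeword matched. Let $\phi M$ be the number of matched codewords.

\begin{Lemma}\label{lem:moment}
For every fixed $p>0$, we have $A\le C\phi\log h/\sqrt h+Ch^{2-p}$.
\end{Lemma}
\begin{proof}
Call a term negligible if it decays faster than every power of $h$. For a letter $y$,
\[
\E e^{\theta i(X,y)}=\E_{W_y}e^{-i(X,y)/\log h}\le e^{-c/\log h}.
\]
So the lengths $\ell>h^2$ contribute at most $M^{1-\theta}e^{-ch^2/\log h}$, which is negligible. Since $|i|\le C$, we have $Z_\ell\le M^{-1/2}$ for $\ell<c_1h$, where $c_1$ is a small constant. These lengths are negligible too.

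Consider $c_1h\le\ell\le h^2$. The events $Z_\ell<h^{-p}$ contribute at most $h^{2-p\theta}\le Ch^{2-p}$ in total. The event $\log Z_\ell>\log^3h$ contributes at most $e^{-\log^2h}\,\E Z_\ell$, which is negligible.

In the situation of Theorem~\ref{thm:univ}, let $G$ be the event $\|Q_{X^\ell}-P\|\le\tau$. In the other situation, let $G$ be the whole space. By the inequalities of H\"older and Hoeffding,
\[
\E[Z_\ell^\theta;G^c]\le\PP(G^c)^{1/\log h}\le Ce^{-c\log^3h},
\]
which is negligible.

In what remains, bound the maximum by a sum and change measure. The remaining part of $A$ is at most
\begin{equation}\label{eq:remaining}
\frac1M\sum_y\ \sum_{-p\log h-1\le u\le\log^3h}e^{-u/\log h}\;W_y\big(G,\ u\le i(X^\ell,y)-h<u+1\big).
\end{equation}
Here $u$ is an integer and $y$ runs over the codewords of the lengths under consideration. Each probability is at most $C/\sqrt h$ by the Berry--Esseen theorem. The weights $e^{-u/\log h}$ add up to at most $C\log h$. This gives the stated bound for the matched codewords.

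Let $y$ be unmatched. Outside an event of negligible $W_y$-probability, Hoeffding's inequality gives
\[
\Big\|Q_{X^\ell}-\sum_{y'}Q_y(y')W_{y'}\Big\|\le\tau,\qquad
\Big|\frac{i(X^\ell,y)}\ell-\sum_{y'}Q_y(y')\KL(W_{y'}\|P)\Big|\le\tau.
\]
Recall that $P=\sum_{y'}Q(y')W_{y'}$ and $R=\sum_{y'}Q(y')\KL(W_{y'}\|P)$. On $G$, the first inequality and linear independence give $\|Q_y-Q\|\le C\tau$. The second then gives $|i(X^\ell,y)/\ell-R|\le C\tau$. On the events in \eqref{eq:remaining} it follows that $|h/\ell-R|\le C\tau$. For large $C_2$, this would make $y$ matched. Hence the unmatched codewords contribute a negligible amount.
\end{proof}

Suppose that $A\le\bar A$, where $h^{-C}\le\bar A\le1/2$. For each list of $k$ phrase lengths, multiply the variables $Z_\ell^\theta$ computed on the $k$ consecutive segments of $X^\infty$. Let $\Sigma_k$ be the sum of these products over all lists. The segments of one list are independent, so $\E\Sigma_k=A^k$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\Sigma_k\le(2\bar A)^k$ for all large $k$. For these $k$, every parse satisfies
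\[
i(X^{t_k},\hat X^{t_k})\le kh+\frac k\theta\log(2\bar A)\le k\big(h+\log(2\bar A)\big).
\]
By \eqref{eq:i} and the strong law of large numbers, the left side is at least $t_k(R-o(1))$ for every parse with distortion at most $D$. So the rate of such a parse is at least
\begin{equation}\label{eq:ratelower}
\frac{hR}{h+\log(2\bar A)}\ge R\Big(1+\frac1h\log\frac1{2\bar A}\Big).
\end{equation}

For Theorem~\ref{thm:diff}(a), use $\phi\le1$ and $p=3$, so that $\bar A=C\log h/\sqrt h$. Then \eqref{eq:ratelower} is the required lower bound.

For Theorem~\ref{thm:univ}(b), Lemma~\ref{lem:open} provides $c\tau^{-J}$ pairs whose values of $(Q,R)$ are more than $2C_2\tau$ apart. A codeword is matched to at most one of them. So one of these pairs has $\phi\le C\tau^J$. With $p=J+3$, we may take
\[
\bar A=C(\log h)^{2J+1}h^{-(J+1)/2},
\]
and \eqref{eq:ratelower} completes the proof. \qed

\subsection{Converse for Semifaithful and Causal Encoders}
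Assume (C). Let $P$ and $Q$ be uniform, let $\lambda$ be the slope at $D$, and write $R=R(D)$. Then $i(x,y)=R-\lambda(\rho(x-y)-D)$.

We use \v{S}id\'ak's inequality \cite{sidak}: for a finite, centered, jointly Gaussian family $(\xi_j)$ and numbers $t_j\ge0$,
\[
\PP(|\xi_j|\le t_j\text{ for all }j)\ge\prod_j\PP(|\xi_j|\le t_j).
\]

\begin{Lemma}\label{lem:hole}
There is $c_0>0$ such that the following holds for large $n$. For every dictionary of size $M\le c_0e^{nR}n^{3/2}/\log^2n$, there is a sequence $x^\infty$ such that, for every codeword $y$, of any length $\ell$:
\begin{itemize}
\item[(i)] $i(x^\ell,y)<nR$;
\item[(ii)] $d(x_{t+1}^{t+\ell},y)>\ell D$ whenever $(t,t+\ell]$ contains a block $(kn,(k+1)n]$, $k\ge0$.
\end{itemize}
\end{Lemma}
\begin{proof}
Write $\E e^{i(X,y)/2}=e^{-c_1}$ for a single letter. Here $c_1>0$, because $\E e^{i}=1$ and $i$ is not constant. Fix an integer $L$ with $c_1L/2>R+1$. We look for a sequence of period $N=2Ln$, regarded as a point of $(\mathbb{R}/\mathbb{Z})^N$. We choose a random base point $x$ and then perturb it slightly. Put $\nu=c_0n/\log^2n$, with $c_0\le1$. No constant below depends on $c_0$.

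\emph{Step 1: long codewords.} Split a codeword of length $\ell\ge Ln$ into pieces of lengths $\ell_j\in[Ln,2Ln)$. Place it at a given position against a uniform $x$, and let $i_j$ be the value of $i$ on the $j$-th piece. If $\sum_ji_j\ge-c_1\ell$, then by Jensen's inequality the average over $j$ of $e^{(i_j+c_1\ell_j)/2}$ is at least one. Each piece meets distinct coordinates of $x$, so this average has mean at most $e^{-c_1Ln/2}$.

There are at most $MN$ placements modulo $N$. So, with probability tending to one, $i<-c_1\ell$ for every placement of every long codeword. After any perturbation of $x$ by $o(1)$ in each coordinate, we still have $i<0$. This gives (i) and (ii) for long codewords.

\emph{Step 2: the remaining tests.} Property (i) is automatic if $\ell(R+\lambda D)<nR$. Each remaining requirement is a \emph{test} $\omega$. It consists of a codeword of length $\ell\in[cn,Ln)$, a position modulo $N$, and a threshold $g_\omega$. The threshold is $nR$ for (i) and $\ell R$ for (ii). Let $F_\omega(x)$ be $g_\omega$ minus the value of $i$ at this placement. We need $F_\omega>0$ for every test.

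A codeword of length $\ell\ge n$ has at most $2L(\ell-n+1)$ positions relevant to (ii). Hence $\sum_\omega e^{-g_\omega}\le CMe^{-nR}$. Change measure to $W_y$ and apply the Berry--Esseen bound to unit intervals. This gives $\PP(F_\omega\le u)\le Ce^{u-g_\omega}/\sqrt n$ for every real $u$. Therefore
\begin{equation}\label{eq:count}
\sum_\omega\PP(F_\omega(x)\le u)\le C\nu e^u.
\end{equation}

The Laplacian $\Delta F_\omega$ is the sum of $\lambda\rho''(x_t-y_t)$ over the placement. Integration by parts shows that $\E_{W_y}\rho''=\lambda\E_{W_y}(\rho')^2>0$. So the same change of measure, together with Hoeffding's inequality, gives $c_2>0$ such that
\begin{equation}\label{eq:laplace}
\sum_\omega\PP\big(F_\omega(x)\le u,\ \Delta F_\omega(x)<c_2n\big)\le C\nu\sqrt n\,e^{u-cn}.
\end{equation}

\emph{Step 3: the base point.} Put $\sigma^2=4\log n/(c_2n)$, and let $z\sim\mathcal{N}(0,\sigma^2I_N)$ be independent of $x$. Then $x+z$ is also uniform. By Step 1, \eqref{eq:count}, \eqref{eq:laplace} and Markov's inequality, we can fix $x$ so that the conclusion of Step 1 holds and:
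\begin{itemize}
\item $F_\omega(x)>-\log n$ for every test;
\item the set $\mathcal{A}$ of tests with $F_\omega(x)\le n^{3/5}$ has at most $e^{2n^{3/5}}$ elements, and $\Delta F_\omega(x)\ge c_2n$ on $\mathcal{A}$;
\item $\sum_\omega\PP_z(F_\omega(x+z)\le3)\le C_3\nu$.
\end{itemize}
Indeed, for a suitable $C_3$ the last property fails with probability at most $1/2$, and the others fail with probability $o(1)$. For $\omega\in\mathcal{A}$, put
\[
m_\omega=F_\omega(x)+\tfrac12\sigma^2\Delta F_\omega(x)\ge\log n,\qquad \xi_\omega=\langle\nabla F_\omega(x),z\rangle.
\]

\emph{Step 4: linearization.} Let $E_0$ be the event $\max_t|z_t|\le\sigma n^{1/3}$. Then $\PP(E_0^c)\le2Ne^{-n^{2/3}/2}$. Let $E_1$ be the event that $\|z\|^2\le2N\sigma^2$ and
\[
\Big|\sum_t\partial_t^2F_\omega(x)\,(z_t^2-\sigma^2)\Big|\le1\qquad\text{for all }\omega\in\mathcal{A}.
\]
The second derivatives are bounded. By Bernstein's inequality, the displayed bound fails for one $\omega$ with probability at most $2\exp(-c/(N\sigma^4))$. Using the bound on $|\mathcal{A}|$, we obtain
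\begin{equation}\label{eq:E1}
\PP(E_1^c)\le e^{-c_4n/\log^2n}.
\end{equation}

Each $F_\omega$ is a sum of functions of single coordinates. On $E_0\cap E_1$, the cubic remainder in its Taylor expansion is at most $C\|z\|_\infty\|z\|^2=o(1)$. So on this event
\begin{equation}\label{eq:linear}
|F_\omega(x+z)-m_\omega-\xi_\omega|\le1\qquad(\omega\in\mathcal{A}).
\end{equation}
On the same event, every $F_\omega$ changes by at most $C\sqrt N\|z\|\le C\sqrt{n\log n}<n^{3/5}$. So all tests outside $\mathcal{A}$ are passed.

\emph{Step 5: avoiding all tests.} Put $p_\omega=\PP(|\xi_\omega|>m_\omega-2)$ for $\omega\in\mathcal{A}$. The variance of $\xi_\omega$ is $\cO(\log n)$ and $m_\omega\ge\log n$, so $p_\omega\le1/2$. By symmetry and \eqref{eq:linear},
\[
p_\omega=2\PP(\xi_\omega<2-m_\omega)\le2\PP_z(F_\omega(x+z)\le3)+2\PP(E_0^c\cup E_1^c).
\]
Summing over $\mathcal{A}$ gives $\sum_\omega p_\omega\le2C_3\nu+o(1)$. Apply \v{S}id\'ak's inequality to the variables $\xi_\omega$ and $z_t$, and use $1-p\ge e^{-2p}$ for $p\le1/2$. We obtain
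\[
\PP\big(E_0,\ |\xi_\omega|\le m_\omega-2\text{ for all }\omega\in\mathcal{A}\big)\ge\tfrac14e^{-4C_3\nu}.
\]
If $c_0<c_4/(8C_3)$, this exceeds the bound in \eqref{eq:E1}. So some $z$ lies both in this event and in $E_1$. For this $z$, \eqref{eq:linear} gives $F_\omega(x+z)\ge1$ on $\mathcal{A}$. The periodic extension of $x+z$ is the required sequence.
\end{proof}

Given $M$, let $n$ be the least large integer that satisfies the hypothesis of Lemma~\ref{lem:hole}. Then
\[
nR=h-\tfrac32\log h+2\log\log h+\cO(1).
\]
So it suffices to show that both kinds of encoder have rate at least $h/n$ on some input.

Give a semifaithful encoder the sequence $x^\infty$ of the lemma. By (ii), no phrase contains a whole block $(kn,(k+1)n]$. Hence there is a cut inside every block, and the rate is at least $h/n$.

Give a causal encoder the letters of $x^\infty$ until it ends a phrase. Then start again from $x_1$, and repeat. Every phrase of the resulting input is a prefix of $x^\infty$. By (i), after $k$ phrases with total length $t_k$ and total distortion $d_k$,
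\[
t_kR-\lambda(d_k-t_kD)<knR.
\]
Since $\limsup d_k/t_k\le D$, the rate is at least $h/n$. This completes the proof of Theorem~\ref{thm:diff}(b). \qed

\section{Conclusion}\label{sec:conclusion}
A VF encoder that chooses its cuts with lookahead, and averages distortion over a frame, can serve every individual sequence without the covering penalty. For difference measures its optimal redundancy coefficient is $1/2$. On the circle, each of the two freedoms is necessary, and the coefficient without either one is $3/2$. For nondegenerate finite alphabets, the same construction attains the coefficient $(J+1)/2$ universally over $\mathcal{P}_a$, and this is optimal under a rank condition.

Our lower bound $3/2$ moves every letter by a small amount, which is impossible in a fixed finite alphabet. Whether block codes must pay the covering penalty under Hamming distortion is not settled here. The least lookahead that achieves the coefficient $1/2$ is another open question.

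\appendix
\section{Proof of Lemma~\ref{lem:rep}}\label{app:rep}
Choose $\eta>0$ so that $\delta(x)\ge\min_yd(x,y)+5\kappa\eta$ for all letters and all admissible pairs. Let $\mathcal{N}$ be a finite $\eta$-net of $\X$.

Let $w$ be repetitive with shift $s$. Define a word $\hat w$ over $\mathcal{N}$ from left to right. If $t>s$ and $|w_t-\hat w_{t-s}|\le2\eta$, put $\hat w_t=\hat w_{t-s}$. Otherwise let $\hat w_t$ be a net point nearest to $w_t$, and call $t$ a \emph{reset}.

Between two consecutive resets in one residue class modulo $s$, the letters of $w$ in that class move by at least $\eta$. So there are at most $r=\varepsilon\gamma(1+1/\eta)$ resets. The word $\hat w$ is determined by its length, by $s$, and by the positions and values of its resets. The number of possible words $\hat w$ is therefore at most
\[
\gamma\,\lmax\sum_{k\le r}\binom{\lmax}{k}|\mathcal{N}|^k.
\]
This is at most $e^\gamma$ if $\varepsilon$ is small and $\gamma$ is large.

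For each possible $\hat w$, put into $\mathcal{R}$ a word $y$ such that $y_t$ minimizes $d(\hat w_t,\cdot)$ for every $t$. Since $|w_t-\hat w_t|\le2\eta$,
\[
d(w_t,y_t)\le\min_{y'}d(w_t,y')+4\kappa\eta\le\delta(w_t)-\kappa\eta.
\]
If $w$ is transitional and has length $\ell$, then $\ell\ge c\gamma$, and \eqref{eq:i} gives
\[
i(w,y)\ge\gamma-2\iota_1b+\lambda\kappa\eta\ell\ge\gamma
\]
for large $\gamma$. So $e(w)=0$. \qed

\section{Proof of Lemma~\ref{lem:open}}\label{app:open}
Let $P_0,Q_0,\lambda_0$ belong to the pair in the hypothesis. By \eqref{eq:kkt}, the positive vector
\[
\alpha(x)=\frac{P_0(x)}{\sum_yQ_0(y)e^{-\lambda_0d(x,y)}}
\]
solves the equations $\sum_x\alpha(x)e^{-\lambda d(x,y)}=1$, $y\in\Y$, at $\lambda=\lambda_0$. The matrix of this system has rank $J$. So the solution extends to a smooth positive solution $\alpha_\lambda$ for $\lambda$ near $\lambda_0$. Put $W^\lambda_y(x)=\alpha_\lambda(x)e^{-\lambda d(x,y)}$. These are linearly independent probability vectors.

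For $(Q,\lambda)$ near $(Q_0,\lambda_0)$, let $P=\sum_yQ(y)W^\lambda_y$ and $D=\int\delta\,dP$. Then $P(x)V_x(y)=Q(y)W_y^\lambda(x)$. So \eqref{eq:kkt} holds, $(P,D)\in\mathcal{P}_a$, and $R(P,D)$ equals the mutual information $I(Q,W^\lambda)$.

It suffices to find a point of this neighborhood at which $\partial_\lambda I\ne0$. Near such a point, the map $(Q,\lambda)\mapsto(Q,I)$ is open, and a small closed neighborhood gives the required family.

Suppose instead that $I$ does not depend on $\lambda$. Fix a letter $y$, and move $Q$ along the line $(1-t)Q_0+t\mathbf{1}_y$. Let $P_\lambda=\sum_{y'}Q_0(y')W_{y'}^\lambda$. Then
\[
\partial_t^2I=-\sum_xP_\lambda(x)\frac{g_x^2}{1+tg_x},\qquad g_x=\frac{e^{-\lambda d(x,y)}}{\sum_{y'}Q_0(y')e^{-\lambda d(x,y')}}-1.
\]
This rational function of $t$ does not depend on $\lambda$. Its poles are exactly the points $-1/g_x$ with $g_x\ne0$, because terms with a common pole have positive weights and cannot cancel. Hence each $g_x$ takes finitely many values as $\lambda$ varies, and by continuity it is constant. This holds for every $y$, so $V_x$ does not depend on $\lambda$. The row $d(x,\cdot)$ is then constant, contrary to (F). \qed

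\end{document}
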